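\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\ls}{\lambda_{\mathrm{sig}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{tv}}}

\begin{document}
\title{Sharp moment and particle thresholds for nonlinear filters\\ with log-concave likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
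\maketitle

\begin{abstract}
For a class of partially observed diffusions in $\R^p$, we determine how many moments or particles an approximate filter must carry from one observation to the next. The signal has affine drift, constant diffusion coefficient and contraction rate $\ls>0$, and starts, for example, from a point or from equilibrium. It is observed at intervals $\Delta$ through arbitrary positive log-concave likelihoods. As $p\to\infty$, moments up to order $(1+\epsilon)\log p/(2\ls\Delta)$, or $N$ particles with $\log N=(1+\epsilon)(\log p)^2/(2\ls\Delta)$, suffice for the mean total variation error to vanish uniformly in time. In the worst case over the class, neither statement holds with $1-\epsilon$ in place of $1+\epsilon$. A prescribed Wasserstein error per coordinate needs an order independent of $p$, or polynomially many particles. The upper bounds extend, with other constants, to nonergodic signals with uniformly strongly log-concave likelihoods. The approximations preserve strong log-concavity and are restarted periodically; without restarts, a closure of any order can diverge. The results concern the size of the summary, and no bound on running time is claimed.
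\end{abstract}

\section{Introduction}

\subsection{Setting}

Consider a \emph{signal} in $\R^p$ with initial law $\eta_0$ and dynamics
\begin{equation}
\dd X_t=(\alpha+\beta X_t)\dd t+\sigma\,\dd B_t,\label{eq:sde}
\end{equation}
for a vector $\alpha$, a square matrix $\beta$, a scalar $\sigma>0$ and a standard Brownian motion $B$. At each time $k\Delta$, $k\in\mathbb N_0$, an \emph{observation} $Y_k$ is recorded. Given the signal, the observations are independent and $Y_k$ has density $g_k(X_{k\Delta},\cdot)>0$ with respect to a $\sigma$-finite measure $\chi$. Write $P$ for the transition kernel of (\ref{eq:sde}) over time $\Delta$, and $\Psi_k(\mu)$ for the probability measure proportional to $g_k(x,Y_k)\mu(\dd x)$. The \emph{filtering} distribution $\pi_k$, the law of $X_{k\Delta}$ given $Y_0,\ldots,Y_k$, satisfies
\begin{equation}
\pi_0=\Psi_0(\eta_0),\qquad \pi_k=\Psi_k(\pi_{k-1}P).\label{eq:filter}
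\end{equation}

Exact finite-dimensional solutions of filtering recursions are exceptional \cite{CMM}. A recursive algorithm therefore keeps a finite summary of $\pi_{k-1}$, rebuilds a distribution from it, and applies (\ref{eq:filter}) to the result. Moment closure, assumed density and projection filters keep a list of moments \cite{Kushner,BHL}. Particle and ensemble filters keep a sample \cite{DMG,LGO}. Our question is how large the summary has to be when $p$ is large.

Already in Gaussian product models, the weights of the bootstrap particle filter collapse if $\log N=o(p)$, where $N$ is the number of particles \cite{BLB}. Local particle filters avoid this when the model has weak spatial interactions and error is measured on small sets of coordinates \cite{RvH}. The ensemble Kalman filter is accurate for models close to the linear-Gaussian case \cite{CHSV,CMSV}. For assumed density filters on finite spaces, \cite{BK} gives a time-uniform bound, with the error of each projection taken as a hypothesis.

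Whiteley \cite{Whiteley} showed that when the likelihoods $x\mapsto g_k(x,y)$ are log-concave, the filter for (\ref{eq:sde}) satisfies a dimension-free Wasserstein stability bound, with no need for spatial structure or near-Gaussianity. That result concerns the exact filter. Here we address approximation in the same model class. Let $\ls$ be the least eigenvalue of $-(\beta+\beta^T)/2$. When $\ls>0$ and the signal starts, for instance, from a point or from equilibrium, theorems \ref{thm:upper} and \ref{thm:lower} identify
\begin{equation}
m_\star=\frac{\log p}{2\ls\Delta},\qquad \log N_\star=\frac{(\log p)^2}{2\ls\Delta}\label{eq:thresholds}
\end{equation}
as the critical moment order and the logarithm of the critical ensemble size, up to factors $1+o(1)$. The criterion is that the total variation error, averaged over observations from the model, vanishes as $p\to\infty$, uniformly over time and over the model class. Of the signal parameters, only the contraction rate from \cite{Whiteley} enters (\ref{eq:thresholds}).

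\subsection{Outline of the approach}

Under our assumptions every filtering distribution is strongly log-concave, and the prediction step begins with a Gaussian convolution. So we need to know how fast the heat flow merges two strongly log-concave laws which have the same summary. This is easy to estimate after a time of order $p$ or longer. To bring the estimate back to times of order one, we show that the relative Fisher information of the two laws is log-convex in logarithmic time, up to an error that does not depend on $p$. Nothing is lost in the exponent, which is why the constants in (\ref{eq:thresholds}) can be reached.

Log-convexity is a classical route to backward uniqueness for parabolic equations \cite{AN,Poon}. Klartag and Putterman \cite{KP} proved it for $L^2$ norms along the heat flow of a log-concave measure, and we use their calculus. Their result applies to the $\chi^2$ divergence, which in our setting can be infinite or exponentially large in $p$. The closest work is the preprint \cite{Score}, on learning a single distribution. There too, equal moments force fast decay at large times, and an almost monotone quantity, the ratio of relative Fisher information to relative entropy, carries this to small times. We claim no priority for that static principle; see also \cite{Jackson} for related results on polynomial approximation. Our contribution is the theory for filters: time-uniform bounds, the exact thresholds, and an example of divergence.

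The passage from one step to all times needs care. An unusual observation moves the approximate filter into its own tails, about which the summary says little, and errors can then feed on themselves. We prevent this by running two copies of the approximation and restarting them in turn. The lower bound comes from hiding a spiked tensor observation \cite{MR} inside a log-concave likelihood.

\subsection{Notation and conventions}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\mathrm{op}}$ for the norm of a matrix or tensor as a multilinear form, $\nabla^2$ for the Hessian and $\nabla\cdot\nabla$ for the Laplacian. Measures and their Lebesgue densities share a symbol. The quadratic Wasserstein distance is $W_2$, and
\begin{align*}
\tv{\mu-\nu}&\coloneqq\sup_A|\mu(A)-\nu(A)|, & h(\mu,\nu)^2&\coloneqq\int(\sqrt\mu-\sqrt\nu)^2,\\
H(\mu|\nu)&\coloneqq\int\log\frac{\dd\mu}{\dd\nu}\,\dd\mu, & I(\mu|\nu)&\coloneqq\int\Big\|\nabla\log\frac{\dd\mu}{\dd\nu}\Big\|^2\dd\mu .
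\end{align*}
Recall that $2\tv{\mu-\nu}^2\le H(\mu|\nu)$ and $h(\mu,\nu)^2\le H(\mu|\nu)\le\int(\mu-\nu)^2/\nu$. Mutual information is denoted $\MI$. We put $\gamma_t\coloneqq\mathcal N(0,t\,\Id)$, and abbreviate $\mu*\gamma_t$ and $\nu*\gamma_t$ to $\mu_t$ and $\nu_t$.

For $S>0$, $\cC_S$ is the set of probability measures obtained by multiplying a log-concave measure by $e^{-\|x\|^2/2S}$. Measures carried by affine subspaces are allowed, so $\cC_S$ contains all point masses and all Gaussians with covariance at most $S\,\Id$. The letter $C$ denotes a universal constant whose value may change from line to line.

\section{Time-uniform accuracy of moment and particle approximations}

\subsection{Main result}

\begin{assumption}\label{ass}
For all $k$ and $y$, $x\mapsto g_k(x,y)$ is positive and log-concave. In addition, one of the following holds.

(a) $\ls>0$ and $\eta_0\in\cC_S$, where $S\coloneqq\sigma^2/(2\ls)$.

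(b) $\eta_0$ is log-concave, and for some $S>0$ all the functions $x\mapsto e^{\|x\|^2/2S}g_k(x,y)$ are log-concave.
\end{assumption}

In case (a), $\eta_0$ may be a point mass or the invariant law. In case (b), $\beta$ is unrestricted. Define
\[
\tau\coloneqq\sigma^2\int_0^\Delta e^{2\ls s}\dd s,\qquad \kappa\coloneqq1+\frac\tau S>1 .
\]
In case (a) this gives $\kappa=e^{2\ls\Delta}$.

For an integer $m\ge1$, a \emph{compression rule of order $m$} is a measurable, possibly randomized, map $\cK:\cC_S\to\cC_S$ of one of two kinds.
\begin{itemize}
\item \emph{Moment closure.} $\cK(\mu)$ depends only on the mixed moments of $\mu$ of order at most $m$, and is any member of $\cC_S$ with those moments.
\item \emph{Particle rule.} Fix $N\ge3$ with $N/\log N\ge(17\kappa p)^{m+2}$, and put $T_0\coloneqq8\kappa pS$. Draw $N$ independent particles from $\mu$, with empirical measure $\mu^N$. Then $\cK(\mu)$ minimizes $h(\nu_{T_0},\mu^N_{T_0})$, to within $N^{-1/2}$, among those $\nu\in\cC_S$ which have the same mean as $\mu^N$.
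\end{itemize}
Both kinds exist. The members of $\cC_S$ with mean in a given compact set form a weakly compact set on which moments are continuous, so the moment map has a Borel right inverse. For the particle rule one can search a countable dense family of centred laws. When $m=2$, the Gaussian with the given mean and covariance is a moment closure.

The approximation started at time $j$ is
\begin{equation}
\hat\pi^j_j\coloneqq\Psi_j(\eta_0P^j),\qquad \hat\pi^j_k\coloneqq\Psi_k\big(\cK(\hat\pi^j_{k-1})P\big),\quad k>j,\label{eq:approx}
\end{equation}
with fresh independent randomness at each use of $\cK$. Given an integer $L\ge1$, the \emph{restarted approximation} is
\[
\hat\pi_k\coloneqq\hat\pi_k^{j(k)},\qquad j(k)\coloneqq L\max\{\lfloor k/L\rfloor-1,0\}.
\]
At most two copies of (\ref{eq:approx}) are in use at any time, and no past observation is revisited. Below, $\E$ averages over observations from the model and over the randomness in $\cK$.

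\begin{thm}\label{thm:upper}
Let assumption \ref{ass} hold, and let $\cK$ be any compression rule of order $m\ge2/(\kappa-1)$.

1) With $L=m+2$,
\begin{equation}
\sup_{k\ge0}\E\tv{\pi_k-\hat\pi_k}\le C\,m^3\sqrt p\;\kappa^{-(m+1)/2}.\label{eq:main}
\end{equation}

2) There are positive constants $c_1,c_2,c_3$, depending only on $\kappa$, such that with $L=\lceil c_1m\rceil$,
\begin{equation}
\sup_{k\ge0}\frac1p\,\E\,W_2(\pi_k,\hat\pi_k)^2\le c_2\,S\,e^{-c_3m}.\label{eq:mainW}
\end{equation}

3) Without restarts, $\E\tv{\pi_k-\hat\pi^0_k}\le C\,k\,m^2\sqrt p\;\kappa^{-(m+1)/2}$ for every $k$.
\end{thm}

\subsection{Proof of theorem \ref{thm:upper}}

We begin with standard properties of $\cC_S$.

\begin{lem}\label{lem:facts}
1) $\cC_S$ is weakly closed, and is stable under translation and under reweighting by a positive log-concave function. A nonzero matrix $A$ maps $\cC_S$ into $\cC_{\|A\|_{\mathrm{op}}^2S}$, and $\cC_S*\cC_{S'}\subset\cC_{S+S'}$.

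Let $\nu\in\cC_S$ have mean $\bar\nu$, let $\mu$ be a probability measure and let $t>0$.

2) For smooth $f$, $\Var_\nu f\le S\int\|\nabla f\|^2\dd\nu$. For $\ell$-Lipschitz $f$, $\int e^{f-\nu f}\dd\nu\le e^{S\ell^2/2}$. Moreover
\[
W_2(\mu,\nu)^2\le2S\,H(\mu|\nu),\qquad H(\mu_t|\nu_t)\le\frac{S+t}2I(\mu_t|\nu_t),\qquad \int e^{\|x-\bar\nu\|^2/4pS}\nu(\dd x)\le\sqrt2 .
\]

3) $(S+t)^{-1}\Id\preceq-\nabla^2\log\nu_t\preceq t^{-1}\Id$, and $\nu_t(y)\ge e^{-pS/2t}\gamma_t(y-\bar\nu)$.

4) For any two probability measures, $H(\mu_t|\nu_t)\le W_2(\mu,\nu)^2/(2t)$.
\end{lem}
\begin{proof}
For 1) see \cite{SW}. The first four bounds in 2) are the Poincar\'e, Herbst, Talagrand and logarithmic Sobolev inequalities under the Bakry--\'Emery condition \cite{BGL}. For the fifth, integrate Herbst's bound for $f=\langle u,\cdot\rangle$ over $u\sim\gamma_{1/2pS}$, which gives $(1-1/2p)^{-p/2}\le\sqrt2$. In 3), the lower Hessian bound follows from 1). The upper bound holds because $t^{-1}\Id+\nabla^2\log\nu_t$ is a covariance matrix, and the density bound is Jensen's inequality. Part 4) follows from joint convexity of $H$, applied to an optimal coupling.
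\end{proof}

Let $\pi^j_k$ be the law of $X_{k\Delta}$ given $Y_j,\ldots,Y_k$. It obeys (\ref{eq:approx}) with $\cK$ omitted.

\begin{lem}\label{lem:class}
There is a Markov kernel $Q$ such that $\mu P=\mu_\tau Q$ for all $\mu$. Under assumption \ref{ass}, all the measures $\pi^j_k$ and $\hat\pi^j_k$ belong to $\cC_S$.
\end{lem}
\begin{proof}
We have $\|e^{\beta s}\|_{\mathrm{op}}\le e^{-\ls s}$ for $s\geq0$. Up to a constant shift, $P(x,\cdot)$ is the law of $e^{\beta\Delta}(x+\sigma\int_0^\Delta e^{-\beta s}\dd B_s)$. The noise inside the bracket has covariance at least $\tau\,\Id$, which proves the first claim. In case (a), lemma \ref{lem:facts} shows that $P$ maps $\cC_S$ into $\cC_{S'}$ with $S'=e^{-2\ls\Delta}S+\sigma^2\int_0^\Delta e^{-2\ls s}\dd s=S$, and that $\Psi_k$ preserves $\cC_S$. In case (b), $P$ preserves log-concavity and $\Psi_k$ maps log-concave laws into $\cC_S$. The normalizing constants are finite because log-concave functions grow at most exponentially.
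\end{proof}

The rest of the proof has three steps.
\begin{enumerate}
\item Proposition \ref{prop:convex} in section \ref{sec:convex} bounds $I(\mu_t|\nu_t)$ by its values at an earlier and a later time.
\item Proposition \ref{prop:step} in section \ref{sec:step} uses this to bound the error of one compression followed by one prediction.
\item Lemmas \ref{lem:forget} and \ref{lem:accumulate} in section \ref{sec:propagate} compare $\pi^j_k$ with $\pi_k$ and with $\hat\pi^j_k$ respectively. The choice of $L$ balances the two errors.
\end{enumerate}

\subsection{Log-convexity of the relative Fisher information}\label{sec:convex}

Fix $\mu,\nu\in\cC_S$ and write $H(t)\coloneqq H(\mu_t|\nu_t)$ and $I(t)\coloneqq I(\mu_t|\nu_t)$. All derivatives of $\log\mu_t$ and $\log\nu_t$ grow at most polynomially in space, locally uniformly in $t>0$ \cite[Lemma 2.2]{KP}. Since $\mu_t$ has Gaussian tails, this justifies the differentiations under the integral and the integrations by parts below.

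\begin{prop}\label{prop:convex}
Let $\mu,\nu\in\cC_1$. Then $I$ is nonincreasing. If $0<s\le t<T$ and $\theta\in[0,1)$ is defined by $1+t=(1+s)^{1-\theta}(1+T)^\theta$, then
\begin{equation}
I(t)\le(1+1/s)^2\,I(s)^{1-\theta}\,I(T)^\theta.\label{eq:three}
\end{equation}
\end{prop}
\begin{proof}
We may assume $\mu\ne\nu$, so that $I(t)>0$ for every $t$. Put
\[
b\coloneqq\nabla\log\mu_t,\qquad v\coloneqq\nabla\log(\mu_t/\nu_t),\qquad G\coloneqq-\nabla^2\log\nu_t,
\]
and let $\cL\coloneqq\nabla\cdot\nabla+b\cdot\nabla$ and $\cD\coloneqq\partial_t-\frac12\nabla\cdot\nabla-b\cdot\nabla$ act componentwise. Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\mu_t)$.

The heat equation gives $\partial_tb=\frac12(\nabla\cdot\nabla)b+(b\cdot\nabla)b$, and the same equation holds for $\nabla\log\nu_t$. Subtracting the two yields an equation which is linear in $v$:
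\begin{equation}
\cD v=-Gv.\label{eq:linear}
\end{equation}
For any $f(t,x)$ with derivatives of polynomial growth, $\int\cL f\,\dd\mu_t=0$, and so $\frac{\dd}{\dd t}\int f\dd\mu_t=\int\cD f\,\dd\mu_t$. Also $\cD(f^2)=2f\cD f-\|\nabla f\|^2$ and $\cD\partial_if=\partial_i\cD f+\partial_ib\cdot\nabla f$. Define
\[
D\coloneqq\|\nabla v\|_t^2,\qquad \Gamma\coloneqq-\sum_i\langle\nabla v_i,(\nabla^2\log\mu_t)\nabla v_i\rangle_t\ge\frac D{1+t}.
\]
These identities, together with (\ref{eq:linear}) and Bochner's formula $\|\cL v\|_t^2=\|\nabla^2v\|_t^2+\Gamma$, give
\begin{align}
I'&=-D-2\langle v,Gv\rangle_t,\label{eq:Iprime}\\
D'&=-\|\nabla^2v\|_t^2-2\Gamma-2\langle\nabla v,\nabla(Gv)\rangle_t=-\|\cL v\|_t^2-\Gamma+2\langle\cL v,Gv\rangle_t.\nonumber
\end{align}
In particular $I'\le0$.

Let $R\coloneqq D/I$ and $w\coloneqq\cL v+Rv$. Then $\langle w,v\rangle_t=0$ and $\|w\|_t^2=\|\cL v\|_t^2-RD$. Hence for any scalar $c$,
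\[
IR'=D'-RI'=-\|w\|_t^2+2\langle w,(G-c\,\Id)v\rangle_t-\Gamma\le\|(G-c\,\Id)v\|_t^2-\frac D{1+t}.
\]
By lemma \ref{lem:facts}, the spectrum of $G$ lies in $[(1+t)^{-1},t^{-1}]$. Taking $c$ to be the midpoint gives
\[
\big((1+t)R\big)'\le\frac1{4t^2(1+t)}\le\frac1{4t^2}.
\]
Thus $F\coloneqq(1+t)R+1/(4t)$ is nonincreasing.

Now regard $\log I$ as a function of $u=\log(1+t)$. By (\ref{eq:Iprime}) and the bounds on $G$,
\[
-\frac{\dd}{\dd u}\log I=F+2+r,\qquad -\frac1{4t}\le r\le\frac2t .
\]
So $\log I+\int r\,\dd u$ is convex in $u$. The integral of $|r|\,\dd u$ over times greater than $s$ is at most $\int_s^\infty\frac{2\,\dd t}{t(1+t)}=2\log(1+1/s)$, and (\ref{eq:three}) follows.
\end{proof}

\begin{lem}\label{lem:heat}
For $\mu,\nu\in\cC_S$ and $t>0$,
\[
I(t)\le\frac4tH(t/2)\le\frac4{t^2}W_2(\mu,\nu)^2,\qquad H(t)\le\frac S{S+t}H(\mu|\nu).
\]
\end{lem}
\begin{proof}
De Bruijn's identity reads $H'=-I/2$. Since $I$ is nonincreasing, $tI(t)/4\le H(t/2)$, and part 4) of lemma \ref{lem:facts} completes the first claim. The logarithmic Sobolev inequality gives $H'\le-H/(S+t)$. Integrate this from $s$ to $t$, use $H(s)\le H(\mu|\nu)$ and let $s\downarrow0$.
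\end{proof}

\subsection{The error of one compression}\label{sec:step}

\begin{prop}\label{prop:step}
Let $\cK$ be a compression rule of order $m$, let $\mu\in\cC_S$ and put $\nu\coloneqq\cK(\mu)$. Then
\[
\E\,H(\mu_t|\nu_t)\le C\,p\,m^4\,(1+t/S)^{-(m+1)},\qquad S/m\le t\le\tau.
\]
\end{prop}
\begin{proof}
Choose coordinates in which $S=1$ and $\mu$ has mean zero, and set $s\coloneqq1/m$. We shall use the identity
\begin{equation}
\int\frac{\gamma_T(y-x)\gamma_T(y-x')}{\gamma_T(y)}\,\dd y=e^{\langle x,x'\rangle/T}.\label{eq:kernel}
\end{equation}
The large-time estimates derived from it are of a familiar type \cite{WY,GGNP}.

\emph{Moment closure.} By lemma \ref{lem:facts} and (\ref{eq:kernel}),
\[
H(T)\le\int\frac{(\mu_T-\nu_T)^2}{\nu_T}\le e^{p/2T}\iint e^{\langle x,x'\rangle/T}(\mu-\nu)(\dd x)(\mu-\nu)(\dd x').
\]
The terms of degree at most $m$ in the exponential series integrate to zero. Both measures have Gaussian tails, so $H(T)=O(T^{-m-1})$ as $T\to\infty$. Lemma \ref{lem:heat} then gives $I(T)=O(T^{-m-2})$. Let $T\to\infty$ in (\ref{eq:three}). Since $\theta\to0$ and $\theta\log T\to\log\frac{1+t}{1+s}$, the implied constant disappears and
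\[
I(t)\le(1+m)^2I(s)\Big(\frac{1+s}{1+t}\Big)^{m+2}.
\]
Now $I(s)\le4m^2W_2(\mu,\nu)^2$, $(1+s)^{m+2}\le8$ and $H(t)\le(1+t)I(t)/2$. Therefore
\begin{equation}
H(t)\le64\,m^4(1+t)^{-(m+1)}\,W_2(\mu,\nu)^2.\label{eq:momentW}
\end{equation}
The independent coupling gives $W_2(\mu,\nu)^2\le2p$, which proves the claim.

\emph{Particle rule.} Let $\xi$ be the mean of $\mu^N$, so $\E\|\xi\|^2\le p/N$. Independence of the particles, lemma \ref{lem:facts} and (\ref{eq:kernel}) give
\[
\E\,h(\mu^N_{T_0},\mu_{T_0})^2\le\frac1N\iint\frac{\gamma_{T_0}(y-x)^2}{\mu_{T_0}(y)}\,\dd y\,\mu(\dd x)\le\frac{e^{p/2T_0}}N\int e^{\|x\|^2/T_0}\mu(\dd x)\le\frac CN .
\]
The translate $\mu'$ of $\mu$ by $\xi$ is a competitor in the definition of $\nu$, and $h(\mu'_{T_0},\mu_{T_0})^2\le\|\xi\|^2/2T_0$. By the triangle inequality, $\E\,h(\mu_{T_0},\nu_{T_0})^2\le C/N$. Since $\nu$ has mean $\xi$, we also have
\[
\E\int\frac{\mu_{T_0}^2}{\nu_{T_0}}\le e^{p/2T_0}\,\E\int e^{\|x-\xi\|^2/T_0}\mu(\dd x)\le e^{p/2T_0}\Big(\int e^{2\|x\|^2/T_0}\mu(\dd x)\Big)^2\le C,
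\]
where Jensen's inequality is used in the first two steps. Treating $u\le N$ and $u>N$ separately shows that
\[
u\log u-u+1\le C\big[(\sqrt u-1)^2+u^2/N\big]\log N,\qquad u\ge0.
\]
Take $u=\mu_{T_0}/\nu_{T_0}$ and integrate against $\nu_{T_0}$. This gives $\E H(T_0)\le C(\log N)/N$.

Put $T\coloneqq2T_0$, so that $\tau<T$ and $1+T\le17\kappa p$. By lemma \ref{lem:heat}, the condition on $N$ and the bound $W_2(\mu,\nu)^2\le2p+\|\xi\|^2$,
\[
\E I(T)\le C(1+T)^{-(m+2)},\qquad \E I(s)\le12\,p\,m^2 .
\]
Take expectations in (\ref{eq:three}), apply H\"older's inequality, and note that $(1+T)^{-\theta}\le(1+s)/(1+t)$. The result is $\E I(t)\le Cpm^4(1+t)^{-(m+2)}$, and $H(t)\le(1+t)I(t)/2$ finishes the proof.
\end{proof}

\subsection{Propagation of errors}\label{sec:propagate}

We use the fact that a Bayes update cannot increase relative entropy on average \cite{BK,COC}. Let $\mathcal F$ be generated by some of the observations before time $k$ and by the auxiliary randomness. If $\eta$ is the law of $X_{k\Delta}$ given $\mathcal F$ and $\eta'$ is $\mathcal F$-measurable, the chain rule for the pair $(X_{k\Delta},Y_k)$ gives
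\begin{equation}
\E\big[H(\Psi_k(\eta)|\Psi_k(\eta'))\,\big|\,\mathcal F\big]\le H(\eta|\eta').\label{eq:update}
\end{equation}

\begin{lem}\label{lem:forget}
Under assumption \ref{ass}, $\E H(\pi_k|\pi^j_k)\le p\,\kappa^{-(k-j-1)}/(\kappa-1)$ for all $k>j$.
\end{lem}
\begin{proof}
By (\ref{eq:update}) and lemma \ref{lem:class}, $\E H(\pi_k|\pi^j_k)\le\E H(\pi_{k-1}*\gamma_\tau|\pi^j_{k-1}*\gamma_\tau)$. By lemma \ref{lem:heat} the right side is at most $\kappa^{-1}\E H(\pi_{k-1}|\pi^j_{k-1})$. When $k=j+1$ we bound it instead by $\E W_2(\pi_j,\pi^j_j)^2/2\tau$. Coupling $X_{j\Delta}$ with a conditionally independent draw from $\pi^j_j$ shows that $\E W_2(\pi_j,\pi^j_j)^2\le2\,\E\,\mathrm{tr}\,\mathrm{Cov}(\pi^j_j)\le2pS$. Finally $S/\tau=1/(\kappa-1)$.
\end{proof}

\begin{lem}\label{lem:accumulate}
Under the hypotheses of theorem \ref{thm:upper}, put $\bar\kappa\coloneqq(1+\kappa)/2$ and $M\coloneqq\max\{2,4/(\kappa-1)\}$. For all $k\ge j$,
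\begin{align}
\E\tv{\pi^j_k-\hat\pi^j_k}&\le C(k-j)\,m^2\sqrt p\;\kappa^{-(m+1)/2},\label{eq:accTV}\\
\E W_2(\pi^j_k,\hat\pi^j_k)^2&\le C\,S\,p\,m^4\,M^{k-j}\,\bar\kappa^{-m}.\label{eq:accW}
\end{align}
\end{lem}
\begin{proof}
Let $\Pi_k$ be the law of $(Y_j,\ldots,Y_k,X_{k\Delta})$. Then $\Pi_k=\Pi_{k-1}K_k$, where the kernel $K_k$ moves the state by $P$ and appends an observation drawn from $g_k$. For fixed auxiliary randomness, define $\hat\Pi_j\coloneqq\Pi_j$ and define $\hat\Pi_k$ recursively as follows. Draw $y_j,\ldots,y_{k-1}$ from $\hat\Pi_{k-1}$, then $x$ from the corresponding $\cK(\hat\pi^j_{k-1})P$, then $y_k$ from $g_k(x,\cdot)$. Under $\hat\Pi_k$, the conditional law of $x$ given the observations is $\hat\pi^j_k$. Comparing both $\Pi_k$ and $\hat\Pi_k$ with $\hat\Pi_{k-1}K_k$ gives
\[
\tv{\Pi_k-\hat\Pi_k}\le\tv{\Pi_{k-1}-\hat\Pi_{k-1}}+\int\tv{\hat\pi^j_{k-1}P-\cK(\hat\pi^j_{k-1})P}\,\dd\hat\Pi_{k-1}.
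\]
The randomness in this use of $\cK$ is independent of $\hat\Pi_{k-1}$ and $\hat\pi^j_{k-1}$. By lemma \ref{lem:class}, Pinsker's inequality and proposition \ref{prop:step} with $t=\tau$, the last term has mean at most $Cm^2\sqrt p\,\kappa^{-(m+1)/2}$. Since $\int\tv{\pi^j_k-\hat\pi^j_k}\,\dd\Pi_k\le2\tv{\Pi_k-\hat\Pi_k}$, we obtain (\ref{eq:accTV}).

Let $a_k$ be the left side of (\ref{eq:accW}), so $a_j=0$. Talagrand's inequality, (\ref{eq:update}), lemma \ref{lem:class} and part 4) of lemma \ref{lem:facts} give
\[
a_k\le\frac{2S}\tau\,\E\,W_2\big(\pi^j_{k-1}*\gamma_{\tau/2},\,\cK(\hat\pi^j_{k-1})*\gamma_{\tau/2}\big)^2\le\frac{4S}\tau(a_{k-1}+\delta),
\]
where $\delta\coloneqq\sup_{\mu\in\cC_S}\E W_2(\mu*\gamma_{\tau/2},\cK(\mu)*\gamma_{\tau/2})^2$. Talagrand's inequality in $\cC_{\bar\kappa S}$ and proposition \ref{prop:step} with $t=\tau/2$ give $\delta\le CSpm^4\bar\kappa^{-m}$. As $4S/\tau\le M$ and $M\ge2$, it follows that $a_k\le2M^{k-j}\delta$.
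\end{proof}

\begin{proof}[Completion of the proof of theorem \ref{thm:upper}]
Part 3) is (\ref{eq:accTV}) with $j=0$. For the other parts put $j=j(k)$. Then $k-j<2L$, and either $k-j\ge L$ or $\pi^j_k=\pi_k$. In both cases lemma \ref{lem:forget} gives
\begin{equation}
\E H(\pi_k|\pi^j_k)\le p\,\kappa^{-(L-1)}/(\kappa-1).\label{eq:window}
\end{equation}
If $L=m+2$, this is at most $pm\kappa^{-(m+1)}$. Pinsker's inequality and (\ref{eq:accTV}) then give (\ref{eq:main}).

For 2), take $c_1\coloneqq\log\bar\kappa/(4\log M)$, so that $M^{2L}\le M^2\bar\kappa^{m/2}$. Talagrand's inequality, (\ref{eq:window}) and (\ref{eq:accW}) give
\[
\E W_2(\pi_k,\hat\pi_k)^2\le CSp\Big(\frac{\kappa^{1-c_1m}}{\kappa-1}+M^2m^4\bar\kappa^{-m/2}\Big),
\]
which implies (\ref{eq:mainW}).
\end{proof}

\subsection{Discussion of theorem \ref{thm:upper}}

\subsubsection{Dependence on dimension}

Fix $\ls>0$, $\Delta$ and $\epsilon>0$, and consider case (a). The right side of (\ref{eq:main}) is $Cm^3\sqrt p\,e^{-(m+1)\ls\Delta}$, which tends to zero as $p\to\infty$ if $m\ge(1+\epsilon)m_\star$. If $\log N\ge(1+\epsilon)\log N_\star$, then for large $p$ the particle rule has order $\lceil(1+\epsilon/2)m_\star\rceil$, and its error tends to zero as well. This is the sufficiency half of (\ref{eq:thresholds}). For a fixed error per coordinate, (\ref{eq:mainW}) allows $m$ to be independent of $p$. The number of moments or particles is then polynomial in $p$.

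The exponent has a simple interpretation. The signal contracts $W_2$ by the factor $e^{-\ls\Delta}$ in one step \cite{Whiteley}. If $\mu,\nu\in\cC_S$ share their moments up to order $m\ge1/(\kappa-1)$, the proof of (\ref{eq:momentW}) and Talagrand's inequality give
\[
W_2(\mu P,\nu P)\le Cm^2e^{-(m+1)\ls\Delta}\,W_2(\mu,\nu).
\]
Each matched order adds $\ls$ to the rate, as it does in the Hermite expansion of the Ornstein--Uhlenbeck semigroup.

Theorem \ref{thm:upper} does not bound the arithmetic needed to evaluate $\cK$. Also, when each observation has few coordinates, it can be cheaper to store the last $L$ observations and recompute $\pi^j_k$. The summaries considered here have a size which does not depend on the observation model.

\subsubsection{The role of restarts}

By part 3) of theorem \ref{thm:upper}, restarts are unnecessary over horizons exponentially long in $m$. The next result shows that they cannot simply be deleted from part 1). A related phenomenon is known for ensemble Kalman filters \cite{KMT}. Here and in section \ref{sec:lower}, $\zeta:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

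\begin{prop}\label{prop:diverge}
There is a linear-Gaussian model with $p=2$, satisfying case (a) of assumption \ref{ass}, with the following property. For every $m\ge1$, some moment closure of order $m$ has $\lim_{k\to\infty}\E\tv{\pi_k-\hat\pi^0_k}=1$.
\end{prop}
\begin{proof}
\emph{The model.} Take a nondiagonal matrix $0\prec\Lambda\prec\Id$ and put $\Omega\coloneqq\mathrm{diag}(r,1/r)$. As $r\to\infty$, $(\Id+\Lambda\Omega)^{-1}$ tends to a nonorthogonal projection, so we can fix $r$ such that its norm exceeds one. Choose $\rho<1$ with $\rho\|(\Id+\Lambda\Omega)^{-1}\|_{\mathrm{op}}>1$ and $\Lambda\succ(1-\rho^2)\Id$. By polar decomposition there is a rotation $O$ such that $F\coloneqq\rho(\Id+\Lambda\Omega)^{-1}O$ is symmetric and has an eigenvalue $f>1$.

Let $P(x,\cdot)=\mathcal N(\rho Ox,(1-\rho^2)\Id)$. This arises from (\ref{eq:sde}) with $\beta+\ls\Id$ skew-symmetric and $S=1$. Let $\eta_0=\gamma_1$ and $Y_k\sim\mathcal N(X_{k\Delta},\Omega^{-1})$. Define $\Sigma$ by $\rho^2O\Sigma O^T+(1-\rho^2)\Id=\Lambda$, so that $0\prec\Sigma\prec\Id$.

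\emph{The closure.} Whichever closure is used, $\hat\pi^0_k$ is a translate of a member of the compact family $\mathcal V$ of centred laws $e^{-V}$ with $\Id+\Omega\preceq\nabla^2V\preceq(1-\rho^2)^{-1}\Id+\Omega$ in the weak sense. We claim that for some $A<\infty$, every member of $\mathcal V$ shares its moments up to order $m$ with a law in $\cC_1$ whose density relative to $\mathcal N(0,\Sigma)$ lies in $[1/A,A]$.

For $R\ge2$, put $\omega(x)\coloneqq\zeta(\log\|x\|/\log R)$ and $V_R\coloneqq\omega V+(1-\omega)\langle x,\Sigma^{-1}x\rangle/2$. Both $V(0)$ and $\nabla V(0)$ are bounded on $\mathcal V$. Hence the terms of $\nabla^2V_R$ involving derivatives of $\omega$ are $O(1/\log R)$, and for some $c>0$ we have $\nabla^2V_R\succeq(1+c)\Id$ for all large $R$. The moments of $e^{-V_R}$ of orders $0,\ldots,m$ converge to those of $e^{-V}$, uniformly on $\mathcal V$.

Now add $\zeta(\|x\|)q(x)$ to $V_R$, where $q$ is a polynomial of degree at most $m$. The resulting change in these moments does not depend on $R$. Its derivative at $q=0$ is minus the Gram matrix of the monomials under $\zeta(\|x\|)e^{-V}$, which is uniformly invertible, and its second derivatives are uniformly bounded near $q=0$. By the inverse function theorem, for large $R$ a uniformly small $q$ restores the moments exactly and keeps the Hessian above $\Id$. This proves the claim. Define the closure by measurably selecting a translate of a member of $\mathcal V$ with the given moments and applying this construction. If there is no such translate, use any closure.

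\emph{Divergence.} Let $e_k$ be the mean of $\hat\pi^0_k$, and let $K\coloneqq(\Lambda^{-1}+\Omega)^{-1}\Omega$. The density of $\hat\pi^0_k$ relative to $\mathcal N(Fe_{k-1}+KY_k,(\Lambda^{-1}+\Omega)^{-1})$ lies in $[A^{-2},A^2]$. So $e_k-Fe_{k-1}-KY_k$ is bounded by a constant. Let $u$ be a unit eigenvector of $F$ for $f$. For a suitable constant $A'$, we then have $\|e_i\|\to\infty$ on the event
\[
|\langle u,e_k\rangle|>A'+A'\sum_{i\ge1}f^{-i}\|Y_{k+i}\| .
\]
The observation noise at time $k$ is Gaussian and independent of the right side, and $K$ is invertible. Hence the probability of this event, given the past up to time $k-1$, is bounded below whenever $\|X_{(k-1)\Delta}\|\le1$. That happens infinitely often, so L\'evy's zero--one law gives $\|e_k\|\to\infty$ almost surely. Since $\hat\pi^0_k\in\cC_1$, its mass on any fixed ball tends to zero, while $\E\pi_k=\gamma_1$ for all $k$.
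\end{proof}

\subsubsection{Examples}

The stochastic volatility, neural spike-train and dynamic generalized linear models considered in \cite{Whiteley} have positive log-concave likelihoods. Case (a) covers all of them when $\ls>0$ and $\eta_0\in\cC_S$. For dynamic logistic regression, for instance, (\ref{eq:main}) and (\ref{eq:mainW}) hold for any covariates and any number of responses per time step. Case (b) applies, with arbitrary $\beta$ and log-concave $\eta_0$, when such observations are accompanied by a fixed linear-Gaussian measurement whose matrix has full column rank.

\section{A matching lower bound}\label{sec:lower}

We now show that no better way of rebuilding a distribution from its summary can lower the thresholds (\ref{eq:thresholds}). The failure occurs in a single step, even when the summary is computed from the exact filter and the model is known.

\begin{thm}\label{thm:lower}
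Fix $\ls,\sigma,\Delta>0$ and $\epsilon\in(0,1)$. Let $\alpha=0$ and $\beta=-\ls\Id$, and let $\eta_0$ be the invariant law. For each large $p$ there are smooth likelihoods satisfying case (a) of assumption \ref{ass} with the following property. Let $\Xi$ be one of:

1) the moments of $\pi_0$ of order at most $(1-\epsilon)m_\star$;

2) $N$ conditionally independent draws from $\pi_0$, where $N\le N_\star^{1-\epsilon}$;

3) any random element with $\MI(Y_0;\Xi)\le N_\star^{1-\epsilon}$.

\noindent If the random probability measure $\hat\pi_1$ is a measurable function of $\Xi$ and of variables independent of $(Y_0,\Xi)$, then
\[
\liminf_{p\to\infty}\E\tv{\pi_1-\hat\pi_1}\ge\frac12 .
\]
\end{thm}

In the model constructed below, $Y_1$ is independent of the signal and of $Y_0$, so $\hat\pi_1$ is allowed to depend on it. Case 3) covers every recursive filter whose state has at most $N_\star^{1-\epsilon}$ bits. The observation $Y_0$ has quasi-polynomially many coordinates, and the theorem makes no claim about smaller observation spaces.

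\subsection{A log-concave tensor observation}

Rescale so that $S=1$. Then $\eta_0=\gamma_1$ and $P(x,\cdot)=\mathcal N(\rho x,(1-\rho^2)\Id)$ with $\rho\coloneqq e^{-\ls\Delta}$. Put
\[
\delta\coloneqq\epsilon/6,\qquad n\coloneqq\lfloor(1-5\delta)m_\star\rfloor,\qquad d\coloneqq\lfloor p/n\rfloor,\qquad \vartheta\coloneqq p^{1/2-\delta},\qquad K\coloneqq\sqrt p\log p,
\]
so that $\vartheta\rho^n\ge p^{3\delta/2}$. All statements below are for large $p$.

Split the first $nd$ coordinates of $z\in\R^p$ into blocks $z^{(1)},\ldots,z^{(n)}\in\R^d$. With $b(u)\coloneqq\zeta(n\|u\|-n)\,u$, define
\[
\varphi(z)\coloneqq\bigotimes_{l=1}^n\frac{z^{(l)}}{\sqrt d},\qquad \tilde\varphi(z)\coloneqq\bigotimes_{l=1}^nb\Big(\frac{z^{(l)}}{\sqrt d}\Big),\qquad \cG\coloneqq\{J\in(\R^d)^{\otimes n}:\|J\|_{\mathrm{op}}\le K\}.
\]
We have $\|b\|\le1+2/n$, so $\|\tilde\varphi\|\le e^2$. The first and second derivatives of $b$ in unit directions are bounded by $Cn$ and $Cn^2$. Hence, uniformly in $J\in\cG$, the function $U_J\coloneqq\langle J,\tilde\varphi\rangle$ satisfies
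\begin{equation}
|U_J|\le e^2K,\qquad\|\nabla U_J\|\le\frac{CKn^{3/2}}{\sqrt d}=p^{o(1)},\qquad\|\nabla^2U_J\|_{\mathrm{op}}\le\frac{CKn^3}d=p^{-1/2+o(1)}.\label{eq:U}
\end{equation}

Let $\gamma$ be the standard Gaussian law on tensors. The norm $\|J\|_{\mathrm{op}}$ is at most twice the maximum of $|J|$ over a product of $1/(2n)$-nets of the unit sphere, and this product can be taken to have at most $(5n)^p$ points. Therefore
\[
\gamma(\|J\|_{\mathrm{op}}>K/2)\le2(5n)^pe^{-K^2/32}\to0.
\]
As $e^2\vartheta\le K/2$, the law $\mathcal N(\vartheta\tilde\varphi(z),\Id)$ gives $\cG$ probability $1-o(1)$, uniformly in $z$.

The first observation is a pair $Y_0=(W,J)$. Given $X_0$, draw $W\sim\mathcal N(X_0,n\,\Id)$ and put $Z\coloneqq X_0-W/(n+1)$. Then draw $J$ from $\mathcal N(\vartheta\tilde\varphi(Z),\Id)$ conditioned on $\cG$. Note that $Z\sim\gamma_{n/(n+1)}$ and that $(Z,J)$ is independent of $W$. The reference measure is the probability measure $\chi\coloneqq\gamma_1\otimes\gamma(\cdot\,|\,\cG)$, and $g_k\equiv1$ for $k\ge1$.

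The density of $J$ given $Z=z$, relative to $\gamma$ on $\cG$, is
\begin{equation}
e^{\vartheta U_J(z)-\psi(z)}\le\frac{e^{2e^2\vartheta K}}{\gamma(\cG)}\le e^p,\qquad \psi(z)\coloneqq\log\int_\cG e^{\vartheta U_J(z)}\gamma(\dd J).\label{eq:density}
\end{equation}
Thus, up to a term not involving $x$,
\[
\log g_0(x,(w,J))=-\frac{\|x-w\|^2}{2n}+\vartheta U_J(z)-\psi(z),\qquad z=x-\frac w{n+1}.
\]
The matrix $\nabla^2\psi$ is an average of matrices $\vartheta\nabla^2U_J$ plus a covariance matrix. By (\ref{eq:U}),
\[
-\nabla_x^2\log g_0\succeq(1/n-p^{-\delta+o(1)})\,\Id\succeq0,
\]
so assumption \ref{ass} holds. For $J\in\cG$ let $\varpi_J\in\cC_1$ be the law with density proportional to
\[
\exp\big[-(1+1/n)\|z\|^2/2+\vartheta U_J(z)-\psi(z)\big].
\]
Then $\pi_0$ is $\varpi_J$ translated by $W/(n+1)$, and $\pi_1$ is $\varpi_JP$ translated by $\rho W/(n+1)$.

Changing the sign of one block leaves $\psi$ unchanged and maps $\varpi_J$ to $\varpi_{-J}$. So $\varpi_J$ is invariant under changing the signs of any two blocks. It is also symmetric in the unused coordinates, and hence centred.

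\subsection{Proof of theorem \ref{thm:lower}}

Put $\Phi(J)\coloneqq\int\varphi\,\dd\varpi_J$. The following lemma gives a criterion for two predictions to be nearly singular, and the estimates needed to check it.

\begin{lem}\label{lem:tensor}
1) Uniformly over $J,J'\in\cG$ such that $\rho^n\langle J,\Phi(J)\rangle\ge p^\delta$ and $\langle J,\Phi(J')\rangle\le1$, we have $\tv{\varpi_JP-\varpi_{J'}P}=1-o(1)$.

2) The observed $J$ satisfies $\rho^n\langle J,\Phi(J)\rangle\ge p^\delta$ with probability $1-o(1)$.

3) For all $J\in\cG$, $\|\Phi(J)\|^2\le p\,n!/d^n$.
\end{lem}
\begin{proof}
1) Let $f_J\coloneqq\langle J,\varphi\rangle$. It is linear in each block, so $Pf_J=\rho^nf_J$, and its mean under $\varpi_{J'}P$ is $\rho^n\langle J,\Phi(J')\rangle$. Also
\[
\|\nabla f_J(z)\|^2\le\frac{K^2}d\sum_{l=1}^n\prod_{i\ne l}\frac{\|z^{(i)}\|^2}d .
\]
The law $\varpi_{J'}P$ is centred and lies in $\cC_1$. By Herbst's bound, the $L^{2n}$ norm of $\|z^{(i)}\|$ under it is at most $\sqrt d+C\sqrt n$. The Poincar\'e and H\"older inequalities now give
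\begin{equation}
\Var_{\varpi_{J'}P}(f_J)\le\frac{nK^2}d\big(1+C\sqrt{n/d}\big)^{2n}=p^{o(1)},\qquad J,J'\in\cG.\label{eq:var}
\end{equation}
Apply Chebyshev's inequality to the event $\{f_J\ge p^\delta/2\}$ under each of the two laws.

2) Draw $Z_1\sim P(Z,\cdot)$, conditionally independently of $J$. Its law given $J$ is $\varpi_JP$. Outside an event of probability $o(1)$ we can write $J=\vartheta\tilde\varphi(Z)+J_0$, with $J_0\sim\gamma$ independent of $(Z,Z_1)$. By Chebyshev's inequality, with probability $1-O(n^3/d)$ every block satisfies
\[
\|Z^{(l)}\|,\ \|Z_1^{(l)}\|\le(1+1/n)\sqrt d,\qquad\langle Z^{(l)},Z_1^{(l)}\rangle\ge(1-2/n)\rho d .
\]
On that event $\tilde\varphi(Z)=\varphi(Z)$ and $\|\varphi(Z_1)\|\le e$, and
\[
f_J(Z_1)\ge(1-2/n)^n\vartheta\rho^n+\langle J_0,\varphi(Z_1)\rangle .
\]
The last term is bounded in probability, so $f_J(Z_1)\ge2p^\delta$ with probability $1-o(1)$. By (\ref{eq:var}), $f_J(Z_1)$ is within $p^\delta$ of its conditional mean $\rho^n\langle J,\Phi(J)\rangle$ with probability $1-o(1)$.

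3) Consider a form which is multilinear in exactly $r$ of the blocks, with coefficient tensor $A$. If $0<r<n$, its mean under $\varpi_J$ is zero, as one sees by changing the signs of one block that it involves and one that it does not. Its nonzero partial derivatives are forms in $r-1$ blocks, whose squared coefficient norms sum to $r\|A\|^2$. The Poincar\'e inequality and induction on $r$ therefore bound its variance by $r!\|A\|^2$, for all $1\le r\le n$. In particular $\Var_{\varpi_J}\langle A,\varphi\rangle\le n!\|A\|^2/d^n$ for every $J\in\cG$. Since $\Phi(0)=0$ and $\cG$ is convex,
\[
\langle A,\Phi(J)\rangle=\vartheta\int_0^1\mathrm{Cov}_{\varpi_{aJ}}\big(\langle A,\varphi\rangle,U_J\big)\,\dd a\le\vartheta\,\sup_z\|\nabla U_J(z)\|\,\Big(\frac{n!}{d^n}\Big)^{1/2}\|A\| .
\]
The claim follows from (\ref{eq:U}).
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
By conditioning on the independent variables, we may suppose that $\hat\pi_1$ is a function of $\Xi$. We shall construct $J'$ such that $(J',W,\Xi)$ has the same law as $(J,W,\Xi)$, and
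\begin{equation}
\mathbf P\big(\langle J,\Phi(J')\rangle>1\big)\to0.\label{eq:goal}
\end{equation}
The triangle inequality then gives $2\,\E\tv{\pi_1-\hat\pi_1}\ge\E\tv{\varpi_JP-\varpi_{J'}P}$, and the right side tends to one by parts 1) and 2) of lemma \ref{lem:tensor}.

In case 1), take $J'=-J$. The law of $J$ is symmetric and $(1-\epsilon)m_\star<n$. A monomial of degree less than $n$ omits some block, so it has the same integral under $\varpi_J$ and $\varpi_{-J}$. Hence replacing $J$ by $-J$ does not change $\Xi$. Since $\Phi(-J)=-\Phi(J)$, (\ref{eq:goal}) follows from part 2) of the lemma.

In case 2), conditional independence and (\ref{eq:density}) give
\[
\MI(Y_0;\Xi)\le N\,\MI(Y_0;X_0)\le N\Big(\frac p2\log(1+1/n)+p\Big)\le2pN .
\]
So in both remaining cases $\MI(Y_0;\Xi)\le2pN_\star^{1-\epsilon}$. Let $J'$ be a conditionally independent copy of $J$ given $(W,\Xi)$. As $J$ and $W$ are independent,
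\[
\MI(J;J')\le\MI(J;\Xi\,|\,W)\le\MI(Y_0;\Xi).
\]
Under the product of the laws of $J$ and $J'$, (\ref{eq:density}) and part 3) of the lemma bound the probability of the event in (\ref{eq:goal}) by $e^{-E}$, where
\[
E\coloneqq\frac{d^n}{2p\,n!}-p=N_\star^{1-5\delta+o(1)}.
\]
The data processing inequality, applied to the indicator of that event, gives
\[
\mathbf P\big(\langle J,\Phi(J')\rangle>1\big)\le\frac{\MI(J;J')+\log2}E\le N_\star^{-\delta+o(1)}\to0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 20, 1967.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BLB} P.~Bickel, B.~Li and T.~Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. \emph{IMS Collections}, 3, 2008.
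\bibitem{BK} X.~Boyen and D.~Koller. Tractable inference for complex stochastic processes. In \emph{Uncertainty in Artificial Intelligence}, 1998.
\bibitem{BHL} D.~Brigo, B.~Hanzon and F.~Le~Gland. Approximate nonlinear filtering by projection on exponential manifolds of densities. \emph{Bernoulli}, 5, 1999.
\bibitem{CMSV} E.~Calvello, P.~Monmarch\'e, A.~M.~Stuart and U.~Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800.
\bibitem{CHSV} J.~A.~Carrillo, F.~Hoffmann, A.~M.~Stuart and U.~Vaes. Statistical accuracy of approximate filtering methods. arXiv:2402.01593.
\bibitem{CMM} M.~Chaleyat-Maurel and D.~Michel. Des r\'esultats de non existence de filtre de dimension finie. \emph{Stochastics}, 13, 1984.
\bibitem{DMG} P.~Del~Moral and A.~Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 2001.
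\bibitem{GGNP} Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem{KMT} D.~Kelly, A.~J.~Majda and X.~T.~Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. \emph{Proc. Natl. Acad. Sci. USA}, 112, 2015.
\bibitem{KP} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.
\bibitem{Kushner} H.~J.~Kushner. Approximations to optimal nonlinear filters. \emph{IEEE Trans. Automat. Control}, 12, 1967.
\bibitem{LGO} F.~Le~Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{MR} A.~Montanari and E.~Richard. A statistical model for tensor PCA. In \emph{Advances in Neural Information Processing Systems}, 2014.
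\bibitem{Poon} C.-C.~Poon. Unique continuation for parabolic equations. \emph{Comm. Partial Differential Equations}, 21, 1996.
\bibitem{RvH} P.~Rebeschini and R.~van~Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{SW} A.~Saumard and J.~A.~Wellner. Log-concavity and strong log-concavity: a review. \emph{Statistics Surveys}, 8, 2014.
\bibitem{Whiteley} N.~Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.
\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Score} \emph{Learning a distribution can be exponentially easier than learning its score}. Preprint, arXiv:2612.27425.
\bibitem{Jackson} \emph{Gaussian-rate polynomial approximation for strongly log-concave measures}. Preprint, arXiv:2612.44755.
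\end{thebibliography}
\end{document}
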